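\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\begin{document}

\title{Randomized Work Stealing versus Sharing with Batch Transfers: Exact Worst-case Delays in Large-scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized work stealing and work sharing move waiting jobs to idle servers by probing servers chosen uniformly at random. Van Houdt compared two such strategies, each moving one job at a time, at equal load $\lambda$ and probe rate $R$. We ask what mean waiting time \emph{any} strategy can guarantee for all job size distributions with mean one and finite variance, as the number of servers grows. Arrivals are Poisson and service is FCFS. A strategy may move any number of waiting jobs per probe and may observe every queue, but not the job sizes.

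We prove matching upper and lower bounds. The best guarantee for stealing is $\lambda/R$. For sharing it is the piecewise linear function of $R$ that equals $(k-1)/2$ at $R=\lambda^2/((1-\lambda)k)$, for $k=1,2,\ldots$. Hence sharing has the better guarantee at every probe rate if and only if $\lambda\le 2/3$. With a bounded number of jobs per transfer, there is no finite guarantee at small probe rates.

The upper bounds come from local rules that move all waiting jobs at once. We solve their mean field model explicitly, and prove that its performance is achieved in large systems by variants that use a common clock and the number of idle servers.
\end{abstract}

\section{Introduction}

A server with a backlog and a server without work can find each other by probing servers at random. One speaks of work stealing when the idle server takes the initiative and of work sharing when the busy one does. The comparison of the two goes back to Eager, Lazowska and Zahorjan \cite{eager}. Minnebo and Van Houdt \cite{minnebo} gave both sides the same \emph{probe rate} $R$, the mean number of probes per server per time unit. In their mean field model with exponential job sizes, sharing wins below a critical load that tends to $0.618\ldots$ as $R\to0$. Van Houdt \cite{vh} treated phase-type job sizes, for which this limit lies between $1/2$ and about $0.6589$, and found that variability favors stealing.

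The strategies in \cite{vh} probe at a constant rate and move one job at a time. They remain very sensitive to the job size distribution. At load $7/8$ and $R=1/8$, the mean response time under stealing is $3.25$, $10.55$ or $40.58$ when the squared coefficient of variation (SCV) is $1/5$, $5$ or $25$ \cite[Table I]{vh}. That paper ends by suggesting thresholds and queue-length dependent probe rates, which were studied for exponential job sizes in \cite{minnebo2}.

Our objective is to find out how far any such refinement can go. We keep the system and the uniformly random probes of \cite{vh}. We allow a probe to move any number of waiting jobs, and we allow all decisions to depend on the history of all the queues. Job sizes remain unknown. Let $W_{steal}$ and $W_{share}$ be the smallest mean waiting times that stealing and sharing can guarantee, in the large-system limit, for all job size distributions with mean one and finite variance. We prove that
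\begin{align}\label{eq:main}
W_{steal}=\frac{\lambda}{R},\qquad
W_{share}=\Lambda\!\left(\frac{R(1-\lambda)}{\lambda^2}\right),
\end{align}
where
\begin{align}\label{eq:Lambda}
\Lambda(x)=\max_{k=0,1,2,\ldots}\left(k-\frac{k(k+1)}{2}\,x\right).
\end{align}
The maximum is attained at $k=\lfloor 1/x\rfloor$. Thus $\Lambda$ interpolates the points $(1/k,(k-1)/2)$ linearly and vanishes for $x\ge1$.

In more detail, the contributions are as follows.
\begin{enumerate}
\item We solve the mean field model of local rules that move all waiting jobs at once, for any job size distribution with mean one. For stealing this gives a Pollaczek--Khinchin formula whose value is always below $\lambda/R$.
\item For job sizes with finite variance, we prove that the mean field performance can be achieved as the number of servers tends to infinity. The strategies used for this need a common clock and the number of idle servers, but not the job size distribution.
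\item We prove the matching lower bounds in \eqref{eq:main}. They hold even if the strategy is tuned to the distribution. Neither half of \eqref{eq:main} relies on a mean field assumption.
\item We show that with one job per transfer there is no finite guarantee for stealing if $R<\lambda$, and none for sharing if $R<\lambda^2/(1-\lambda)$, however the probes are timed.
\item We show that $W_{share}<W_{steal}$ exactly below a critical load that decreases to $2/3$ as $R\to0$. This compares worst cases, whereas \cite{vh} compares two strategies for a given distribution.
\item Combining stealing and sharing does not improve on $W_{share}$ if $\lambda\le1/2$, nor on $W_{steal}$ in the limit $\lambda\to1$. In between it can help, but by at most a factor two in the guaranteed mean response time.
\end{enumerate}

The main insight is that, once entire queues are moved, the worst distribution is also the simplest one: a fraction $\lambda$ of the servers is blocked by very long jobs and all other jobs are negligible. Jobs then pile up behind a blocked server until a probe frees them. A steal probe finds such a server with probability $\lambda$, and a share probe finds an idle server with probability $1-\lambda$. However, a thief comes at a random moment, while a sharing server can space its transfers evenly, which halves the wait. For small $R$ the two therefore break even when $\lambda=2(1-\lambda)$.

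Mean field models in which a thief takes several jobs appear in \cite{mitzenmacher,gast}, mainly for exponential job sizes. The closest distribution-free bounds that we know are those of Hellemans, Kielanski and Van Houdt \cite{hellemans}. They concern specific policies in which a dispatcher decides where each job goes, and they rely on the cavity method. Gamarnik, Tsitsiklis and Zubeldia \cite{gamarnik} showed that a broad class of dispatchers with limited memory and message rate cannot achieve vanishing delay. For a single pile of Poisson arrivals that is emptied from time to time, the trade-off between delay and frequency is a classical topic \cite{ross,stidham}. What we add is that this trade-off is exactly the worst-case performance of a large system of queues.

Section \ref{sec:system} defines the strategies. Section \ref{sec:mf} solves the mean field model and Section \ref{sec:finite} turns to finite systems. The lower bounds are in Section \ref{sec:lower}. Stealing and sharing are compared in Section \ref{sec:versus}, with examples in Section \ref{sec:num}. Section \ref{sec:concl} lists what remains open.

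\section{System description and strategies}\label{sec:system}

We use the system of \cite{vh} with general job sizes.
\begin{enumerate}
\item There are $N$ initially empty servers. Each serves its jobs in FCFS order, without preemption, and is idle only when it has no jobs.
\item Jobs arrive at each server in an independent Poisson stream of rate $\lambda\in(0,1)$. Their sizes are independent copies of a random variable $S>0$ with mean one, cdf $H$ and Laplace transform $g$.
\item Each probe goes to one of the $N$ servers, chosen uniformly and independently of the past. Probes and transfers take no time.
\end{enumerate}
Jobs can move in two ways only.
\begin{enumerate}
\item \emph{Steal probe:} an idle server probes, and may take any of the waiting jobs of the probed server.
\item \emph{Share probe:} a busy server probes, and may hand over any of its waiting jobs if the probed server is idle.
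\end{enumerate}
A \emph{strategy} decides who probes when and which jobs are moved. It may be randomized and may send several probes in succession at the same instant. It may use all past arrivals, service completions and probe outcomes in the entire system, but it learns the size of a job only by serving it. A \emph{stealing} (\emph{sharing}) strategy uses steal (share) probes only.

Let $Q(t)$ be the total number of waiting jobs. The probe rate (called $r_{overall}$ in \cite{vh}) and, in line with Little's law, the mean waiting time are defined as
\begin{align*}
R_N&=\limsup_{t\to\infty}\frac{E[\text{number of probes in }[0,t]]}{Nt},\\
W_N&=\limsup_{t\to\infty}\frac{1}{\lambda Nt}\int_0^tE[Q(u)]\,du.
\end{align*}
The mean response time is $1+W_N$.

Fix $\lambda$ and $R>0$. A sequence of strategies, one for each $N$ and not depending on $H$, \emph{guarantees} $w$ if for every $H$ with finite variance we have $R_N\le R$ for all $N$ and $\limsup_N W_N\le w$. We define $W_{steal}$, $W_{share}$ and $W_{any}$ as the infimum of the values guaranteed by stealing, sharing and arbitrary strategies, respectively.

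The upper bounds are based on the following \emph{clearing rule} $(s,K)$, where $s\ge0$ and $K$ is a random variable in $\{1,2,\ldots,\infty\}$.
\begin{enumerate}
\item An idle server sends steal probes at Poisson rate $r=s/(1-\lambda)$ and takes all the waiting jobs it finds.
\item When a new job arrives at an idle server, that server draws a threshold $k$ from the law of $K$. A server that receives a transfer copies the threshold of the sender.
\item As soon as a server has $k$ waiting jobs, it sends share probes until it finds an idle server and hands over all $k$.
\end{enumerate}
We call the rule \emph{steal-all} if $K=\infty$ and \emph{share-all} if $s=0$.

\section{Mean field model}\label{sec:mf}

In this section the variance of $S$ may be infinite. At a mean field fixed point the fraction of idle servers is a constant $f_0>0$. Each server is hit by steal probes at rate $rf_0$, a sharing server needs $1/f_0$ probes on average, and the supply of idle servers never runs out.

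A job that arrives at an idle server founds a \emph{family}. The jobs that arrive at a server while it serves a member of the family are the children of that member, wherever they end up being served. In the mean field model, families evolve independently.

Transfers do not affect this branching structure. The number of jobs $J$ and the total work $\Theta$ of a family are therefore distributed as in an M/G/1 busy period, and $E[J]=E[\Theta]=1/(1-\lambda)$. Families are founded at rate $\lambda f_0$ per server, so $1-f_0=\lambda f_0/(1-\lambda)$. Hence $f_0=1-\lambda$ and $rf_0=s$.

Given the threshold $k$, let $(C_t)_{t\ge0}$ be the Markov chain on $\{j:0\le j<k\}$ with $C_0=0$ that jumps to $0$ at rate $s$ and from $j$ to $j+1$ at rate $\lambda$, where state $k$ is identified with $0$. It counts the jobs waiting behind a job that never ends. Let $S_e$ have density $1-H(t)$. Let $D$, independent of the chain, be the sum of $G$ independent copies of $S_e$, where $P[G=n]=(1-\lambda)\lambda^{n-1}$ for $n\ge1$. This is the waiting time in an ordinary M/G/1 queue, given that it is positive \cite{benes}.

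\begin{theo}\label{th:family}
The mean total time that the servers of a family spend with exactly $j$ waiting jobs is $P[C_D=j]/(1-\lambda)$. Hence at the fixed point a fraction $\lambda P[C_D=j]$ of the servers holds $j+1$ jobs, and the mean waiting time and the probe rate are
\begin{align}\label{eq:star}
w^*=E[C_D],\qquad R^*=s+\frac{\lambda^2}{1-\lambda}P[C_D=K-1].
\end{align}
\end{theo}
\begin{proof}
Condition on the threshold. Let $\theta_j$ be the mean time in question. Let $\nu_j$ be the mean number of services in the family that begin with $j$ jobs waiting at the same server. Both row vectors have total mass $1/(1-\lambda)$.

A busy server receives no transfers. During one service its number of waiting jobs therefore evolves as the chain $C$, independently of the length of that service. Thus $\theta=\nu P$, where
\[P_{ij}=\int_0^\infty(1-H(t))\,P[C_t=j\mid C_0=i]\,dt\]
is the transition matrix of the chain over a time $S_e$.

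Call the waiting jobs of a server its \emph{line}. Let a line keep its identity when it is moved, and let the sender open a new, empty line. A line grows by one at each arrival to it, shrinks by one when one of its jobs enters service, and does not change length otherwise. It starts and ends empty, so it steps from $j$ to $j+1$ as often as from $j+1$ to $j$. Over all lines of the family, the mean numbers of these steps are $\lambda\theta_j$ and $\nu_j-1[j=0]$, the correction being due to the founder.

With $e_0=(1,0,0,\ldots)$ we obtain $\nu=e_0+\lambda\theta$, so $\theta=e_0P+\lambda\theta P$. As $\theta$ has finite mass, iteration gives
\[\theta=\sum_{n\ge1}\lambda^{n-1}e_0P^n,\]
which is the first claim. Multiplying by the founding rate $\lambda(1-\lambda)$ gives the queue length distribution, and Little's law gives $w^*$. Thresholds are reached at rate $\lambda^2P[C_D=K-1]$ per server, each time at a mean cost of $1/(1-\lambda)$ probes. This gives $R^*$.
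\end{proof}

The counting argument is similar in spirit to the LCFS explanation of the geometric sum $D$ in \cite{cooper}.

\subsection{Special cases}

\begin{prop}[Steal-all]\label{prop:steal}
If $K=\infty$ and $s>0$, then $R^*=s$ and
\begin{align}\label{eq:PK}
w^*=\frac{\lambda}{s}\cdot\frac{s-(1-g(s))}{s-\lambda(1-g(s))}<\frac{\lambda}{s}.
\end{align}
\end{prop}
\begin{proof}
We have $E[C_t]=\lambda(1-e^{-st})/s$. With $g_e=E[e^{-sS_e}]=(1-g(s))/s$, we further have $E[e^{-sD}]=(1-\lambda)g_e/(1-\lambda g_e)>0$. Now apply \eqref{eq:star}.
\end{proof}

As $s\to0$, \eqref{eq:PK} becomes the Pollaczek--Khinchin value $\lambda E[S^2]/(2(1-\lambda))$. For $s>0$ it is finite even if $E[S^2]$ is not.

\begin{prop}[Share-all]\label{prop:share}
Let $s=0$, $K=k<\infty$ and $A(z)=g(\lambda(1-z))$. Then
\begin{align}\label{eq:share}
w^*=\frac{k-1}{2}-\frac{1-\lambda}{2\lambda}\sum_{z}\frac{z+A(z)}{z-A(z)}\le\frac{k-1}{2},
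\end{align}
where $z$ runs over the $k$-th roots of unity other than $1$. Further, $R^*\le\lambda^2/((1-\lambda)k)$.
\end{prop}
\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. All sums below run over the same roots $z$. Put $\varphi(z)=A(z)/z$ and note that $|\varphi(z)|<1$, since $1-z$ has positive real part.

Here $C_t$ is a Poisson process modulo $k$. The number of arrivals during $S_e$ has generating function $(1-A(z))/(\lambda(1-z))$, so
\begin{align}
E[z^{C_D+1}]&=\frac{1-\lambda}{\lambda}\,\frac{z(1-A(z))}{A(z)-z}\nonumber\\
&=-\frac{1-\lambda}{\lambda}\left(\frac{1-z}{1-\varphi(z)}+z\right).\label{eq:gf}
\end{align}
For $0\le j<k$ we have
\[j=\frac{k-1}{2}+\sum_z\frac{z^{j+1}}{1-z},\]
because both sides have the same increments and the same average over $j$. In particular $\sum_z z/(1-z)=-(k-1)/2$. Setting $j=C_D$ and using \eqref{eq:gf} yields
\[E[C_D]=\frac{k-1}{2}-\frac{1-\lambda}{\lambda}\sum_z\left(\frac{1}{1-\varphi(z)}-\frac12\right).\]
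This is the identity in \eqref{eq:share}. The inequality holds because $1/(1-\varphi)$ has real part above $1/2$ when $|\varphi|<1$.

For the probe rate, define the real function
\[h(j)=\sum_z\frac{1-z^j}{1-\varphi(z)}\]
on the integers modulo $k$. By \eqref{eq:gf},
\[kP[C_D=k-1]=1+\frac{1-\lambda}{\lambda}(1-h(1)).\]
We have $\varphi(z)=E[z^\xi]$, where $\xi+1$ is the number of arrivals during one service. Hence for $j\not\equiv0$,
\[h(j)-E[h(j+\xi)]=-\sum_z z^j=1.\]
The minimum of $h$ can therefore be attained only at $0$, where $h$ vanishes. So $h\ge0$, and the same equation gives $h(1)\ge1$. Thus $P[C_D=k-1]\le1/k$.
\end{proof}

\paragraph*{Remark} These rules do not move jobs often. The mean number of moves per job is $sw^*$ under steal-all and $\lambda kP[C_D=k-1]$ under share-all. Both are at most $\lambda$.

\section{Finite systems}\label{sec:finite}

We do not prove that the purely local rules converge to their fixed point. Instead we switch a rule on slowly, which keeps the fraction of idle servers under control, and restart at long intervals.

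\begin{theo}\label{th:finite}
Fix $\lambda$ and a rule $(s,K)$. There are strategies, one for each $N$ and not depending on $H$, such that for every $H$ with finite variance, $R_N\le R^*$ for all $N$ and $\limsup_NW_N\le w^*$. They send no share probes if $K=\infty$ and no steal probes if $s=0$. Besides local information, they use only a common clock and the number of idle servers.
\end{theo}

We first need a workload bound. Let $v_i(t)$ be the workload of server $i$. Let $V$ be the stationary workload of the M/G/1 queue, which has a finite mean when $S$ has finite variance.

\begin{prop}\label{prop:work}
For any strategy with a finite probe rate and all $t,y\ge0$,
\[\frac1N\sum_{i=1}^NE[(v_i(t)-y)^+]\le E[(V-y)^+].\]
\end{prop}
\begin{proof}
Let $X_t$ be the work that arrives at one server in $[0,t]$, minus $t$. An M/G/1 queue that starts with workload $v$ has workload
\[V_t=\max\Big(v+X_t,\ X_t-\inf_{u\le t}X_u\Big).\]
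Hence $F(t,v)=E[(V_t-y)^+\mid V_0=v]$ is convex in $v$. Between transfers, $\sum_iF(t-u,v_i(u))$ evolves as a martingale in $u\in[0,t]$. A transfer replaces two workloads $(a+b,0)$ by $(a,b)$, which by convexity does not increase the sum. The left-hand side of the claim is thus at most $F(t,0)$. Finally, for $v=0$ the workload $V_t$ has the law of $\sup_{u\le t}X_u$, so it increases stochastically to $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
\emph{1) The strategy.} Put
\[\delta=N^{-1/8},\quad L=\delta^{-2},\quad T=\delta^{-4},\quad f=1-\lambda-4\delta.\]
If $f\le0$ no probes are sent. Otherwise time is divided into cycles of length $T$, and $t$ denotes the time since the start of the current cycle. Let $I(t)$ be the number of idle servers. Let $\tau$ be the first time $t\ge L$ with $I(t)<fN$, or $T$ if there is none. Define, for real $t$,
\[\gamma(t)=\lambda f\min\left(1,(t-L)^+/L\right).\]

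Busy servers are \emph{active} or \emph{passive}. A passive server gives away no jobs and stays passive until it is idle. Before time $L$ and after time $\tau$, all busy servers are passive and no probes are sent. In between:
\begin{itemize}
\item a job that arrives at an idle server makes it active with probability $N\gamma(t)/(\lambda I(t-))\le1$, and passive otherwise;
\item each idle server sends steal probes at rate $sN/I(t)$;
\item active servers follow the clearing rule, and a server that receives jobs from them becomes active.
\end{itemize}
The constants in $O(\cdot)$ below may depend on $\lambda$, $s$ and $H$, but not on $N$ or on the cycle.

\emph{2) Cost of the active servers.} Up to time $\tau$, active families are founded at rate $N\gamma(t)$, each active server is probed at rate $s$, and an idle server is always available. Continue these families and their founding process after $\tau$ on fictitious servers. We obtain independent copies of the family of Section \ref{sec:mf}, founded according to a Poisson process of rate $N\gamma(t)$ on $[0,T]$.

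The mean number of families is at most $\lambda fNT$. By Theorem \ref{th:family}, each accumulates a mean total waiting time $w^*/(1-\lambda)$ and reaches a threshold $\lambda P[C_D=K-1]/(1-\lambda)$ times on average. Up to time $\tau$, finding an idle server takes at most $1/f$ probes on average. In one cycle the mean number of probes is thus at most $R^*NT$, which proves $R_N\le R^*$. The mean total waiting time at active servers is at most $\lambda w^*NT$.

\emph{3) The fraction of idle servers.} For $t\le\tau$ write
\[N-I(t)=B_0(t)+B_1(t)+B_2(t).\]
Here $B_0$ counts the servers that have been busy throughout the cycle, $B_1$ the servers of the families above, and $B_2$ the other busy servers. The process $B_1$ is defined on all of $[0,T]$.

Let $n(t)$ be the number of servers of a family at age $t$. Put $\beta_1(t)=E[n(t)]$ and $\beta_2(t)=P[\Theta>t]$. We have $\int n=\Theta$, $n\le J$ and $n(t)=0$ for $t>\Theta$. Moreover $J$ and $\Theta$ have finite second moments, as $S$ does. Therefore $\beta_1$ and $\beta_2$ both have integral $1/(1-\lambda)$, while $\int t\beta_1(t)dt$, $\int t\beta_2(t)dt$ and $\int E[n(t)^2]dt$ are finite.

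Let $*$ denote convolution on $[0,\infty)$. As a Poisson sum, $B_1$ satisfies $B_1=N\beta_1*\gamma+\xi_1$ with $E[\xi_1(t)^2]=O(N)$. The busy periods counted by $B_2$ start with intensity $\lambda I-N\gamma\in[0,\lambda N]$ up to time $\tau$. They are ordinary M/G/1 busy periods, so their lengths can be drawn as independent marks when they start. Hence
\[B_2=\beta_2*(\lambda I-N\gamma)+\xi_2\quad\text{on }[0,\tau].\]
Here $\xi_2(t)$, defined for all $t\le T$, is the compensated number of starts at times $u\le\min(t,\tau)$ whose mark exceeds $t-u$. By the martingale isometry, $E[\xi_2(t)^2]\le\lambda N\int\beta_2=O(N)$.

With $i=I/N$, $b_0=B_0/N$ and $\xi=(\xi_1+\xi_2)/N$, we find on $[0,\tau]$ that
\begin{align}\label{eq:volterra}
i+\lambda\beta_2*i=1-b_0-(\beta_1-\beta_2)*\gamma-\xi.
\end{align}
Since $\gamma$ is $(1/L)$-Lipschitz and $\int(\beta_1-\beta_2)=0$, the convolution on the right equals
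\[\int_0^\infty(\beta_1-\beta_2)(u)\,(\gamma(t-u)-\gamma(t))\,du=O(1/L).\]

Let $\pi_0(t)$ be the probability that an initially empty M/G/1 queue is empty at time $t$. It satisfies $\pi_0+\lambda\beta_2*\pi_0=1$. By the end of the proof of Proposition \ref{prop:work}, it decreases from $1$ to $1-\lambda$. Thus $\pi_0(t)=1-\rho([0,t])$ for a measure $\rho$ of mass $\lambda$, and the map $y\mapsto y-\rho*y$ inverts $y\mapsto y+\lambda\beta_2*y$. We apply it to \eqref{eq:volterra} and use that $b_0$ is nonnegative and nonincreasing. For $L\le t\le\tau$ this gives
\begin{align}\label{eq:idle}
i(t)\ge1-\lambda-b_0(L)-O(1/L)-|\zeta(t)|,
\end{align}
where $\zeta=\xi-\rho*\xi$. By Minkowski's inequality, $E[\zeta(t)^2]=O(1/N)$ for all $t\le T$.

\emph{4) Cycles are rarely cut short.} Place a grid of mesh $\delta/(2\lambda+2s)$ on $[L,T]$, starting at $L$. It has $O(T/\delta)$ points. Each of the following events fails with probability $O(\delta)$.
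\begin{itemize}
\item $b_0(L)\le\delta$. A passive server with workload $v$ stays busy for a mean time $v/(1-\lambda)$, so $E[b_0(L)]=O(1/L)$ by Proposition \ref{prop:work}. Now use Markov's inequality.
\item $|\zeta|\le\delta$ at all grid points. Chebyshev's inequality bounds the failure probability by $O(T/(\delta^3N))$.
\item Each grid interval contains at most $\delta N$ arrivals and steal probes. Their number is dominated by a Poisson variable with mean $\delta N/2$, so the failure probability is $O(T/(\delta^2N))$.
\end{itemize}
Suppose that all three hold and that $N$ is large. By \eqref{eq:idle}, $i\ge1-\lambda-3\delta$ at the grid points in $[L,\tau]$. Only arrivals and steal probes can trigger a decrease of $I$, each by at most one. So $i\ge f$ on $[L,\tau]$, which forces $\tau=T$. Hence $P[\tau<T]=O(\delta)$.

\emph{5) Cost of the passive servers.} Let $\Gamma=\int_0^TB_1(t)dt$. Then $E[\Gamma^2]=O(N^2T^2)$ and
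\[E[\Gamma]\ge\lambda fN(T-3L)\int_0^L\beta_1(t)dt=(\lambda-o(1))NT.\]
The work done by active servers in a cycle is at least $\Gamma\,1[\tau=T]$. By Step 4 and the Cauchy--Schwarz inequality, its mean is at least $(\lambda-o(1))NT$. Work enters the system at rate $\lambda N$, so the long-run mean fraction of passive servers is at most some $\epsilon_N\to0$.

The strategy does not see the sizes of waiting jobs. The mean number of jobs waiting at passive servers therefore equals their mean total size. The workload of a passive server is at most $y+(v_i-y)^+$ for any $y\ge0$. Step 2 and Proposition \ref{prop:work} now give
\[\lambda W_N\le\lambda w^*+y\epsilon_N+E[(V-y)^+].\]
Let $N\to\infty$ and then $y\to\infty$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $H_M$ be the following hyperexponential distribution with mean one. With probability $p=1/(M+1)$ a job is \emph{long} and has an exponential size with mean $M$. Otherwise its size is exponential with mean $1/M$. Distributions of this kind are used numerically in \cite{vh}, and this family appears in \cite[Theorem 4.7]{hellemans}.

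Call $w<\infty$ \emph{feasible} for a class of strategies if there are pairs $(M,N)$, with $\min(M,N)$ arbitrarily large, for which some strategy in the class has $R_N\le R$ and $W_N\le w$ under $H_M$. The strategy may depend on $M$. Every number above a guaranteed value is feasible, so it suffices to bound feasible values from below.

\subsection{Blocked servers}

Fix a feasible $w$ and a corresponding sequence of systems with $M,N\to\infty$. All asymptotic notation refers to this sequence. Put $q=Q/N$ and $\langle X\rangle=\frac1T\int_0^TE[X(t)]dt$. In each system we choose the horizon $T$ so large that $M/T\to0$, that $\langle q\rangle\le\lambda w+o(1)$, and that the mean number of probes in $[0,T]$ is at most $(R+o(1))NT$.

A server is \emph{blocked} while it serves a long job. Let $Z$ be the number of blocked servers and $z=Z/N$. We reveal whether a job is long when it enters service. This has probability $p$ independently of the past, as the strategy knows nothing about the sizes of waiting jobs. We treat each service start as a separate event, which directly follows the arrival, transfer or completion that causes it.

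\begin{prop}\label{prop:conc}
We have $\langle|z-\lambda|\rangle\to0$.
\end{prop}
\begin{proof}
Let $Z^*=pM\lambda N=(1-p)\lambda N$ and $\Delta=Z+pQ-Z^*$. An arrival adds $p$ to $\Delta$. A service start adds a centered variable with variance $p(1-p)$. Completions of long jobs occur at rate $Z/M$ and subtract one. Nothing else changes $\Delta$, so its drift is $-(Z-Z^*)/M$.

The mean numbers of these three events in $[0,T]$ are at most $\lambda NT$, $\lambda NT$ and $p\lambda NT$. The squared jumps of $\Delta$ thus have a mean sum of at most $2p\lambda NT$, and
\[0\le E[\Delta(T)^2]\le(Z^*)^2-\frac{2T}{M}\langle\Delta(Z-Z^*)\rangle+2p\lambda NT.\]
As $\Delta(Z-Z^*)\ge(Z-Z^*)^2-pQN$, we obtain
\[\langle(z-(1-p)\lambda)^2\rangle\le p\langle q\rangle+\frac1N+\frac{M}{2T}\to0.\qedhere\]
\end{proof}

Let $\ell_i$ be the number of waiting jobs at server $i$. A \emph{potential} is a function $\Phi$ of the set of blocked servers and of their values $\ell_i$ such that
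\begin{enumerate}
\item[(i)] $|\Phi|=O(N)$;
\item[(ii)] $\Phi$ changes by $O(1)$ when a server enters or leaves the blocked set;
\item[(iii)] given the past, the transfer due to a probe lowers $\Phi$ by at most one on average.
\end{enumerate}

\begin{prop}\label{prop:drift}
Let $a(t)$ be the rate at which arrivals at blocked servers increase a potential. Then $\langle a\rangle\le(R+o(1))N$.
\end{prop}
\begin{proof}
The blocked set changes at most $2p\lambda NT$ times on average. Therefore
\[E[\Phi(T)-\Phi(0)]\ge T\langle a\rangle-(R+o(1))NT-O(pNT).\]
The left-hand side is $O(N)$, while $p\to0$ and $T\to\infty$.
\end{proof}

\subsection{General bounds}

To free jobs from a blocked server, a steal probe must hit a blocked server and a share probe must hit an idle one. The probability of this is at most $\sigma(z)$, where $\sigma(z)=z$ for stealing strategies, $\sigma(z)=1-z$ for sharing strategies and $\sigma(z)=\max(z,1-z)$ for arbitrary strategies.

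\begin{theo}\label{th:lower1}
For each of the three classes, every feasible $w$ satisfies
\[w\ge\Lambda\left(R\sigma(\lambda)/\lambda^2\right).\]
If in addition each transfer moves at most $m$ jobs, for a fixed $m$, and $R<\lambda^2/(m\sigma(\lambda))$, then no $w$ is feasible.
\end{theo}
\begin{proof}
Fix an integer $k\ge1$ and let
\[u(\ell)=\eta\sum_{j=0}^{\ell-1}(k-j)^+.\]
For the first claim take $\eta=2/(k(k+1))$, so that $0\le u\le1$. For the second take $\eta=1/(mk)$, so that the increments of $u$ are at most $1/m$. In both cases one transfer lowers $u(\ell_i)$ by at most one. Define
\[\Phi=\psi(z)\sum_{i\text{ blocked}}u(\ell_i),\qquad\psi(z)=\frac{1}{\max(\sigma(z),\sigma(\lambda))}.\]
Properties (i) and (ii) hold because $u$ is bounded and $\psi$ is bounded and Lipschitz. Property (iii) holds because $\sigma(z)\psi(z)\le1$.

Arrivals increase $\Phi$ at rate
\[\lambda\eta\,\psi(z)\sum_{i\text{ blocked}}(k-\ell_i)^+\ge\lambda\eta N\psi(z)(kz-q)^+.\]
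The function $\psi(z)(kz-q)^+$ is Lipschitz in $z\in[0,1]$, uniformly in $q\ge0$. By Proposition \ref{prop:conc}, replacing $z$ by $\lambda$ changes its time average by $o(1)$. Proposition \ref{prop:drift} then gives $\lambda^2\eta(k-w)\le R\sigma(\lambda)$, that is,
\[w\ge k-\frac{R\sigma(\lambda)}{\lambda^2\eta}.\]
For the first choice of $\eta$, maximize over $k$ and use \eqref{eq:Lambda} and $w\ge0$. For the second choice the bound is $k(1-mR\sigma(\lambda)/\lambda^2)$, which tends to infinity with $k$.
\end{proof}

\subsection{The stealing bound}

For stealing, Theorem \ref{th:lower1} gives only about $\lambda/(2R)$ when $R$ is small, because it ignores that a thief cannot aim at long queues. A steal probe removes on average at most a fraction $1/N$ of the backlog, which suggests a logarithmic potential.

\begin{theo}\label{th:lower2}
Let $\chi=0$ for stealing strategies and $\chi=1$ for arbitrary strategies. For every integer $k\ge1$, every feasible $w$ satisfies
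\begin{align}\label{eq:log}
w\ge\frac{\lambda-\chi kR(1-\lambda)/\lambda}{R+\lambda/k}.
\end{align}
In particular $w\ge\lambda/R$ for stealing strategies.
\end{theo}
\begin{proof}
Fix $\delta>0$ and assume $\delta N>k$. Let $y_i=\min(\ell_i,k)$ for blocked servers and $y_i=0$ for the others. Put $Y=\sum_iy_i$, $y=Y/N$ and
\[U=\delta N+\chi k(N-Z)+Y,\qquad\Phi=N\ln(U/N).\]
We have $\delta\le U/N\le\delta+k$, and a change of the blocked set alters $U$ by at most $k$. This gives (i) and (ii).

A transfer from server $i$ lowers $\Phi$ by at most $Ny_i/(U-k)$. A steal probe therefore lowers $\Phi$ by at most $Y/(U-k)\le1$ on average. Share probes occur only if $\chi=1$. They succeed with probability at most $1-z$, so they lower $\Phi$ by at most $k(N-Z)/(U-k)\le1$ on average. This gives (iii).

At least $Z-Y/k\ge0$ blocked servers have $\ell_i<k$. An arrival at one of them raises $\Phi$ by at least $N/(U+1)$. Hence
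\[\frac{a}{N}\ge\lambda\,\frac{z-y/k}{2\delta+\chi k(1-z)+y}.\]
The right-hand side is Lipschitz in $z\in[0,1]$, uniformly in $y\in[0,k]$, so we may again replace $z$ by $\lambda$. The resulting function is convex and decreasing in $y\ge0$, and $\langle y\rangle\le\langle q\rangle\le\lambda w+o(1)$. Jensen's inequality and Proposition \ref{prop:drift} yield
\[R\ge\frac{\lambda^2(1-w/k)}{2\delta+\chi k(1-\lambda)+\lambda w}.\]
Clearing the denominator and letting $\delta\to0$ gives \eqref{eq:log}. For $\chi=0$, let $k\to\infty$.
\end{proof}

\section{Stealing versus Sharing}\label{sec:versus}

Throughout this section $x=R(1-\lambda)/\lambda^2$.

\begin{theo}\label{th:main}
For all $\lambda\in(0,1)$ and $R>0$, we have $W_{steal}=\lambda/R$ and $W_{share}=\Lambda(x)$. Both infima are attained.
\end{theo}
\begin{proof}
The lower bounds are Theorems \ref{th:lower2} and \ref{th:lower1}. For the upper bounds we apply Theorem \ref{th:finite}. For stealing we use steal-all with $s=R$ and Proposition \ref{prop:steal}.

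For sharing we use share-all. If $x\ge1$, take $K=1$. Otherwise let $k=\lfloor1/x\rfloor$ and take $K\in\{k,k+1\}$ with $E[1/K]=x$. Both quantities in \eqref{eq:star} are linear in the law of $K$. Proposition \ref{prop:share} thus gives $R^*\le R$ and $w^*\le E[K-1]/2=\Lambda(x)$ for every $H$.
\end{proof}

\begin{corol}[Critical load]\label{cor:critical}
For each $R>0$ there is a $\lambda^*\in(2/3,1)$ such that $W_{share}<W_{steal}$ for $\lambda<\lambda^*$ and $W_{share}>W_{steal}$ for $\lambda>\lambda^*$. The load $\lambda^*$ increases with $R$ and tends to $2/3$ as $R\to0$.
\end{corol}
\begin{proof}
By Theorem \ref{th:main},
\[\frac{W_{share}}{W_{steal}}=\frac{\lambda}{1-\lambda}\,x\Lambda(x).\]
The function $x\Lambda(x)$ is continuous and vanishes for $x\ge1$. On $(1/(k+1),1/k)$ its derivative is $k(1-(k+1)x)<0$. At $1/k$ it equals $(k-1)/(2k)$, so it increases to $1/2$ as $x\to0$.

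Now $x$ decreases in $\lambda$ and increases in $R$. Where the ratio is positive, it is therefore strictly increasing in $\lambda$ and strictly decreasing in $R$. It goes from $0$ to $\infty$ as $\lambda$ goes from $0$ to $1$. Finally, it is smaller than $\lambda/(2(1-\lambda))$ and tends to this value as $R\to0$.
\end{proof}

\begin{corol}[Hybrid strategies]\label{cor:hybrid}
If $\lambda\le1/2$, then $W_{any}=W_{share}$. If $\lambda\ge1/2$, then $1+W_{any}\ge(1+W_{steal})/2$. For fixed $R$, $W_{any}/W_{steal}\to1$ as $\lambda\to1$.
\end{corol}
\begin{proof}
Clearly $W_{any}\le\min(W_{steal},W_{share})$. For $\lambda\le1/2$, Theorem \ref{th:lower1} gives $W_{any}\ge\Lambda(x)$. For $\lambda\ge1/2$ it gives
\[W_{any}\ge\Lambda(R/\lambda)\ge(\lambda/R-1)/2,\]
since $\Lambda(y)$ lies above the convex function $(1/y-1)/2$ that it interpolates. For the last claim, let $\lambda\to1$ and then $k\to\infty$ in \eqref{eq:log}.
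\end{proof}

\section{Numerical examples}\label{sec:num}

Table \ref{tab:compare} sets the mean field response times reported in \cite{vh} for an SCV of $25$ against the bound for steal-all with the same probe rate. The latter holds for every SCV.

\begin{table}[t]
\centering
\begin{tabular}{cccc}
\hline
$\lambda$ & $r$ & one job per steal \cite{vh} & $1+\lambda/R$\\
\hline
3/4 & 1/5 & 31.53 & 16\\
 & 1 & 14.71 & 4\\
 & 5 & 1.81 & 1.6\\
\hline
7/8 & 1/5 & 74.85 & 36\\
 & 1 & 40.58 & 8\\
 & 5 & 6.96 & 2.4\\
\hline
\end{tabular}
\caption{Mean response time for $SCV=25$ when one job is stolen, and the steal-all bound, with $R=r(1-\lambda)$.}
\label{tab:compare}
\end{table}

The boundary of Corollary \ref{cor:critical} passes through the points
\[\lambda^*=\frac{2k}{3k-1},\qquad R=\frac{4k}{(k-1)(3k-1)},\qquad k\ge2,\]
at which both guarantees equal $(k-1)/2$. For instance, $\lambda^*$ is $4/5$, $3/4$ and $7/10$ when $R$ is $8/5$, $3/4$ and $7/30$.

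A hybrid strategy can beat both pure classes. Take $\lambda=4/5$ and the rule with $s=4/5$ and $K=2$. The chain $C$ has two states and starts in $0$, so $P[C_t=1]\le\lambda/(2\lambda+s)=1/3$ for all $t$. By \eqref{eq:star}, $w^*\le1/3$ and $R^*\le28/15$ for every $H$. At $R=28/15$, Theorem \ref{th:finite} therefore gives $W_{any}\le1/3$, whereas $W_{share}=5/12$ and $W_{steal}=3/7$.

\section{Conclusions and future work}\label{sec:concl}

We determined the smallest mean waiting time that randomized work stealing and work sharing can guarantee in a large FCFS system, over all job size distributions with mean one and finite variance. At small probe rates, better timing of single-job transfers gives no guarantee at all. Moving all waiting jobs gives the best possible one, and sharing then has the better guarantee at every load up to $2/3$.

Two questions are left open. The first is the exact value of $W_{any}$ for $1/2<\lambda<1$. The second is whether the purely local rules reach their mean field performance without the common clock and the idle count used in Theorem \ref{th:finite}. Our lower bounds also depend on probes being uniformly random and on job sizes being unknown. Strategies that return to an earlier victim, or that inspect job sizes, need a separate analysis.

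\end{document}
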